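# Collision-Free Robot Scheduling with Unknown Task Durations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $k$-Robot Scheduling, $k$ robots move on a graph without colliding and complete $m$ uninterruptible tasks, placed on distinct vertices, as early as possible. We ask how much time is lost if the duration of a task is learnt only when the task ends. On paths with at most $k$ robots and at most $m$ tasks, we determine the optimal competitive ratio up to a constant factor. For deterministic algorithms it is $\Theta(\min\{k,\log m/\log\log m\})$. When $m$ is unrestricted it is $k/2+O(1)$, so $k$ robots can be forced to perform like two. For randomised algorithms against an oblivious adversary it is $\Theta(\sqrt{\log\mu/\log\log\mu})$, where $\mu=\min\{k,m\}$. Finally, on general graphs, with no restriction on $k$ or on computation time, the optimal deterministic ratio is $\Theta(\log m)$.

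## 1. Introduction

Mobile robots are beginning to run experiments in chemistry laboratories. Adamson, Flaherty, Potapov and Spirakis [1] model their coordination as $k$-Robot Scheduling, in which a robot must stay on the vertex of a task until the task is over. They prove NP-hardness for several graph classes. On paths, they give an exact algorithm for equal durations and a $k$-approximation for arbitrary durations, which is evaluated experimentally in [2].

These algorithms are given every duration in advance. A reaction, however, may have to run until a measurement shows that it is complete. A robot that starts such a task in a corridor closes the corridor for an unknown time, and cannot withdraw. In this paper we ask what that uncertainty costs.

Scheduling without knowledge of durations is called *non-clairvoyant* [3]. On identical machines it costs a factor of less than two, by Graham's list scheduling [4]. Shmoys, Wein and Williamson [5] obtain logarithmic ratios on more general machines when jobs can be restarted. In these models, machines never obstruct each other.

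The closest model with obstruction is crane scheduling under a non-crossing constraint [6]. Zhang, Khammuang and Wirth [7] study online versions of it in which jobs arrive in a list or over time, and give a 3-competitive algorithm for the latter. Ma [8] studies competitive path finding for agents that arrive over time. In our problem all robots and tasks are present from the start. We know of no earlier bound for it beyond the immediate ratio $k+1$, obtained by following a fastest schedule for unit durations and pausing it whenever a task overruns.

**Our Contributions.** Table 1 lists our results, each of which has matching upper and lower bounds. If robots could pass through each other, the ratio on paths would be constant (Observation 1), so the growth on paths is caused by collision avoidance. Randomisation improves the dependence on $m$ quadratically, and the dependence on $k$ more than exponentially.

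| Setting | Optimal competitive ratio | Theorems |
|---|---|---|
| Paths, deterministic, any $m$ | between $k/2$ and $k/2+O(1)$ | 1, 4 |
| Paths, deterministic | $\Theta(\min\{k,\log m/\log\log m\})$ | 1, 4 |
| Paths, randomised (oblivious adversary) | $\Theta(\sqrt{\log\mu/\log\log\mu})$ | 2, 5 |
| General graphs, deterministic, any $k$ | $\Theta(\log m)$ | 3, 6 |

*Table 1: Worst-case ratios with at most $k$ robots and at most $m$ tasks, where $\mu=\min\{k,m\}$. The algorithm for general graphs uses exhaustive search.*

Section 2 defines the problem. Section 3 proves the lower bounds, none of which needs a complexity assumption. Section 4 gives the algorithms, first for paths and then for general graphs.

## 2. Preliminaries

An instance consists of an undirected graph, $k$ robots on distinct starting vertices, and $m$ tasks on distinct vertices, each reachable by some robot. We identify a task $x$ with its vertex. Its duration $d(x)$ is a positive integer.

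In one timestep, a robot crosses an edge, waits, or works on the task at its vertex. A robot that starts $x$ must work on it for $d(x)$ consecutive timesteps. Two robots may never occupy the same vertex or cross the same edge at the same time. The *time span* is the timestep in which the last task ends. We write $\mathrm{OPT}$ for the least time span when $d$ is known.

**Problem 1 (Non-Clairvoyant $k$-Robot Scheduling).** A central algorithm is given the instance without the durations. After each timestep it is told which tasks have just ended. It must direct the robots so that every task is completed.

An algorithm is *$c$-competitive* if its expected time span is at most $c\cdot\mathrm{OPT}$ on every instance. The durations are fixed before any random choices are made. In asymptotic bounds, logarithms are read as being at least 1.

### 2.1. Tools used throughout

We first show that robots without a job can be ignored, using the familiar exchange of roles between interchangeable robots (compare [9]). *Agents* are imaginary robots that start on vertices occupied by real robots. They move and work subject only to never sharing a vertex with each other. An agent that is not working may be deleted.

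**Lemma 1.** The robots can simulate the agents step by step, without collisions or delay.

*Proof.* We keep a robot on the vertex of every agent. In one timestep, the moves of the agents form vertex-disjoint directed paths and cycles, which avoid the stationary agents. If the last vertex of such a path has no robot, advance all robots along that path. Every other path or cycle already has a robot on each vertex, and these robots stay still. The robot under a stationary agent never moves, so it can do that agent's work. ∎

Next, we may guess the optimum by doubling, as in [5].

**Lemma 2.** Let $\rho\ge1$ be an integer. Suppose that for each integer $T\geq 1$ there is a procedure with the following property. If $T\ge\mathrm{OPT}$ and the robots are on their starting vertices, it completes whichever tasks remain within $\rho T$ timesteps, with probability at least $3/4$. Then there is an $O(\rho)$-competitive algorithm, which is deterministic if the procedures are.

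*Proof.* Begin with $T=1$. Run the procedure for $\rho T$ timesteps, or until its next instruction is undefined or illegal. Wait for the running tasks to end, and undo all moves in reverse order. If tasks remain, repeat with the guess $T'$, the larger of $2T$ and the longest duration seen so far.

An attempt takes at most $2\rho T+T'$ timesteps. The first guess $T^*\ge\mathrm{OPT}$ is at most $2\,\mathrm{OPT}$, and the earlier attempts take $O(\rho T^*)$ timesteps in total. The later guesses are $2^jT^*$, each reached with probability at most $4^{-j}$. Summing gives the claim. ∎

**Lemma 3.**

(a) The robots on a subpath of $n$ vertices can move to any equally large set of its vertices within $n$ timesteps, without leaving it.

(b) On a path of $M$ vertices with $k$ robots, total duration $W$ and all durations at most $L$, we have $\mathrm{OPT}\le W/k+L+2M$.

*Proof.* For (a), the $i$-th robot from the left walks directly from its position $x_i$ to the $i$-th target $y_i$. At time $t$ it is at the median of $x_i-t$, $y_i$ and $x_i+t$, which is strictly increasing in $i$.

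For (b), divide the tasks from left to right into at most $k$ blocks, closing a block once its duration reaches $W/k$. Bring an agent to the first task of each block and let it sweep the block. ∎

We also use the following Chernoff bound [10, Theorem 1.1]. If $X$ is a sum of independent random variables in $[0,1]$ and $t\ge6\,\mathbb E X$, then $\Pr[X\ge t]\le2^{-t}$.

## 3. Hardness Results

In this section we first show that two running tasks suffice to keep robots away from the remaining work on a path. We then show how to imitate this adversary without watching the algorithm. The bound for general graphs uses a different obstacle, congestion.

**The wall adversary.** Take a path with vertices $1,\dots,M$, each holding a task, and number the $k$ robots from left to right. We use only one property of the algorithm:

> $(*)$ Robots that work in the same timestep are positioned in the order of their numbers.

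Divide the first $rL$ timesteps into $r$ *phases* of length $L$. The adversary maintains an open interval $(u,v)$, the *gap*, and integers $\alpha<\beta$. Initially $(u,v)=(0,M+1)$ and $(\alpha,\beta)=(0,k+1)$. If $\alpha\ge1$, then robot $\alpha$ is working on $u$. If $\beta\le k$, then robot $\beta$ is working on $v$. These tasks are the *walls*, and the adversary keeps them running.

The tasks started in one timestep are examined one at a time, from left to right. If robot $j$ starts a task $x$ in the gap, then $\alpha<j<\beta$ by $(*)$. The adversary may *promote* $x$, by choosing a side and setting either $(u,\alpha):=(x,j)$ or $(v,\beta):=(x,j)$. The wall that $x$ replaces, if any, is *dismissed*. At the end of a phase all walls are dismissed and $(\alpha,\beta)$ is reset to $(0,k+1)$, while the gap is kept. Tasks that are never promoted have duration 1.

A promotion decreases $\beta-\alpha$, so a phase has at most $k$ promotions. If $x$ is promoted in timestep $t$ and dismissed in timestep $t'$, put $a(x)=t'-t$. At most two walls exist between consecutive timesteps, so
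$$a(x)\le L-1\qquad\text{and}\qquad\sum_x a(x)\le 2rL.\tag{1}$$

**Theorem 1.** For all $k,r\ge1$, no deterministic algorithm on paths with $k$ robots and $(k+1)^r$ tasks has ratio below $kr/(k+2r)$. Hence the optimal deterministic ratio on paths is $\Omega(\min\{k,\log m/\log\log m\})$, and is at least $k/2$ when $m$ is unrestricted.

*Proof.* Let $M=(k+1)^r$. Promote every task started in the gap, and end it on dismissal, so that $d(x)=a(x)+1$. Always choose the side that makes $(v-u)/(\beta-\alpha)$ larger.

The numerators of the two choices sum to the old numerator, and likewise the denominators. A promotion therefore does not decrease this quotient, while a reset divides it by at most $k+1$. At time $rL$ we thus have $v-u\ge(M+1)/(k+1)^r>1$. The gap still contains a task, and that task is unstarted.

By (1) and Lemma 3, $\mathrm{OPT}\le 2rL/k+L+3M$. Letting $L\to\infty$ proves the first claim. Letting $r\to\infty$ gives $k/2$. With $r$ robots and $(r+1)^r$ tasks the bound is $r/3$, which gives the remaining claim. ∎

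Against a randomised algorithm we must guess the walls in advance. Guessing one particular task among $M$ is too unlikely. We therefore let the adversary accept any of a $1/\mathrm{poly}(r)$ fraction of the gap as its next wall.

A *strategy* is a deterministic rule that uses the history of starts and ends to assign free robots to unstarted tasks, subject only to $(*)$. It pays nothing for travel.

**Lemma 4.** Let $k=r\ge3$, and put
$$M=2(r+1)^r,\qquad L=rM,\qquad\delta=\frac1{2(r^2+1)},\qquad\gamma=\frac12\Big(\frac{\delta}{4r}\Big)^{r^2}.$$
There is a distribution $Q$ on durations under which $\mathrm{OPT}\le5L$ always holds, and every strategy leaves a task unstarted at time $rL$ with probability at least $\gamma$.

*Proof.* Fix a strategy. We first describe a randomised wall adversary that watches it and always wins.

The promotions divide the play into at most $r^2+1$ *stages*. At the start of a stage with gap $(u,v)$, the adversary draws $i$ uniformly from $\{1,\dots,\lceil\delta(v-u)\rceil\}$. It promotes the $i$-th task started in the gap during that stage, unless the $rL$ timesteps run out first.

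The duration of a promoted task is $a(x)+1$ rounded up to a multiple of $M$, so a wall may run on after its dismissal. By (1), these durations lie in $\{M,2M,\dots,rM\}$ and sum to at most $2rL+r^2M=3rL$.

To choose sides, let $U$ be one plus the number of tasks in the gap that have not been examined. Let $\theta$ start at $1/2$ and fall by $\delta$ at the end of each stage, just before the promotion if there is one. Thus $\theta\ge0$ throughout. Define
$$\Psi=\frac{U-\theta(v-u)}{\beta-\alpha}.$$
In a stage, fewer than $\delta(v-u)$ tasks of the gap are examined without being promoted. After the fall in $\theta$, the numerator is therefore at least its value at the start of the stage.

At a promotion, the numerators and denominators of the two choices again sum to the old ones. The adversary takes the side with larger $\Psi$, breaking ties in a fixed way. Initially $\Psi=(M+1)/(2(r+1))$, and each of the first $r-1$ resets costs a factor of at most $r+1$. At the end of the last stage, before the final reset,
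$$U\ge\Psi\ge\frac{M+1}{2(r+1)^r}>1.$$
So some task is unstarted.

The *record* of a play lists the promoted tasks in order, with their sides and durations. It determines all durations, and running the strategy on these fixed durations reproduces the play. A record with $n$ promotions also determines the gaps $(u_j,v_j)$ in which they occur. Given the earlier draws, two values of $i$ cannot promote the same task. The record therefore determines the first $n$ draws, and the adversary produces it with probability at most
$$\prod_{j=1}^n\frac1{\delta(v_j-u_j)}.\tag{2}$$

We now define $Q$, without reference to the strategy. Start from the gap $(0,M+1)$ and repeat the following step. Stop with probability $1/2$, or with certainty if the gap is empty. Otherwise choose uniformly a task in the gap, a side, and a duration in $\{M,2M,\dots,rM\}$, and update the gap. Tasks that are not chosen get duration 1. If the chosen durations sum to more than $3rL$, give every task duration 1 instead. By Lemma 3, $\mathrm{OPT}\le4L+3M\le5L$.

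This process generates each possible record of the adversary with probability at least
$$\frac12\prod_{j=1}^n\frac1{4r(v_j-u_j)}.$$
Since $n\le r^2$, this is at least $\gamma$ times (2). Summing over the adversary's records proves the lemma. ∎

We amplify the probability $\gamma$ by repetition. An algorithm could coordinate its behaviour across the copies, so we need a product argument, of the kind used for decision trees by Nisan, Rudich and Saks [11].

**Theorem 2.** Every randomised algorithm on paths with at most $k$ robots and at most $m$ tasks has ratio $\Omega(\sqrt{\log\mu/\log\log\mu})$, where $\mu=\min\{k,m\}$.

*Proof.* Place $K=\lceil1/\gamma\rceil$ copies of the instance of Lemma 4 on one path, with $rL$ empty vertices between consecutive copies. Draw their durations independently from $Q$. Then $\mathrm{OPT}\le5L$, and until time $rL$ each copy can be reached only by its own robots.

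For a history $H$ of starts and ends in one copy, let $f(H)$ be the largest probability with which a strategy continuing from $H$ starts all tasks by time $rL$. Here the durations follow $Q$, conditioned on consistency with $H$. Lemma 4 gives $f(\emptyset)\le1-\gamma$.

Fix a deterministic algorithm. Its joint history $(H_1,\dots,H_K)$ occurs exactly when the durations in each copy $j$ are consistent with $H_j$. The copies therefore remain independent given the joint history. The next actions are determined by that history, and no action increases the conditional expectation of $f(H_j)$. Hence the expectation of $\prod_jf(H_j)$ never increases. It follows that all tasks are started by time $rL$ with probability at most $(1-\gamma)^K\le1/2$.

The expected time span is thus at least $rL/2$. By averaging, every randomised algorithm has expected time span at least $rL/2$ on some fixed instance, so its ratio is at least $r/10$. The numbers of robots and of tasks are at most $MK=\exp(O(r^2\log r))$. Take the largest $r$ with $MK\le\mu$. ∎

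For general graphs we use a fat-tree [12]. The adversary narrows its attention step by step, as in the load-balancing bound of Azar, Naor and Rom [13].

**Theorem 3.** For every $h\ge1$ there is a graph with $2^{5h+2}$ tasks and $5\cdot8^h$ robots on which every deterministic algorithm has ratio at least $(h+1)/19$.

*Proof.* Let $L=4^h$. In a complete 8-ary tree of depth $h$, replace each node of depth $i$ by a *bundle* of $2^{h-i}$ vertices, each adjacent to the whole bundle of the parent. Attach $4L$ pendant task vertices to each leaf. The robots start on additional vertices, each adjacent to the whole root bundle.

The *region* of a node consists of the bundles and tasks in its subtree. In $L$ timesteps, at most $c_i=2^{h-i}L$ robots can enter a region of depth $i$.

The adversary plays phases $0,\dots,h$, each of length $L$. Phase $i$ has an active node $y_i$ of depth $i$, beginning with the root. A task started in the active region is *marked*, unless it lies in a region of some depth $j$ that already has $4c_j$ marked tasks. Marked tasks have duration $L$, and all others have duration 1.

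We maintain that, at the start of phase $i$, the robots and marked tasks in the region of $y_i$ number at most $c_i$ together. This holds for $i=0$. A robot starts at most one marked task in a phase, and is still on that task when the phase ends. So at the end of phase $i$ the region has at most $2c_i$ robots and at most $2c_i$ marked tasks. Some child has at most $4c_i/8=c_{i+1}$ of these together, and it becomes $y_{i+1}$.

The region of $y_i$ never has more than $\sum_{j=i}^h2c_j<4c_i$ marked tasks. Therefore every task started at the leaf $y_h$ during these phases is marked. There are at most $2c_h=2L$ such tasks, out of $4L$, so the time span exceeds $(h+1)L$.

To bound $\mathrm{OPT}$, consider a set of task vertices, or a set of leaves, with at most $2^{h-j}D$ members in every region of depth $j$. List the members from left to right and deal them cyclically into $D$ waves. A wave has at most $2^{h-j}$ targets in each region of depth $j$, so its robots can descend together, one level per timestep. Sending one wave per timestep fills all targets within $D+h+1$ timesteps.

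Apply this to the marked tasks with $D=4L$, using at most $4\cdot 8^h$ robots, and complete these tasks in $L$ further timesteps. Then apply it to the $8^h$ leaves with $D=L$ and unused robots. The robot at each leaf completes the unmarked tasks there within $12L$ timesteps. In total, $\mathrm{OPT}\le18L+2h+2\le19L$. ∎

## 4. Algorithmic Results for Path Graphs

Section 4.1 introduces the basic step of our path algorithms. Sections 4.2 and 4.3 give the deterministic and randomised algorithms, and Section 4.4 treats general graphs. Unless stated otherwise, we fix a guess $T\ge\mathrm{OPT}$, as Lemma 2 allows, and ignore tasks completed under earlier guesses.

### 4.1. Rounds on Path Graphs

Divide the path into *cells* of $T$ consecutive vertices, the last possibly shorter. The *window* of a cell is its union with the neighbouring cells. Cells whose indices agree modulo 3 have disjoint windows, and we process them in parallel. After each of these three classes, the robots return to their starting vertices within $3T$ timesteps.

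The *budget* $\kappa$ of a cell is the smaller of its number of tasks and the number of robots starting in its window. Each budget is at most $\mu$, and the budgets sum to at most $3\mu$. The *weight* of a task is $w(x)=d(x)/T\le1$, and the weight of a set is the sum over its tasks. Only robots starting in the window can reach the cell by time $T$, so a cell has weight at most $\kappa$.

**Observation 1.** If robots could share vertices and edges, paths would admit an $O(1)$-competitive deterministic algorithm.

*Proof.* Let $\kappa$ robots sweep the cell from its left end, each taking any unstarted task it meets. Some robot works for at most $T$ timesteps, so it finishes its sweep within $2T$. By then every task has been started. ∎

With collisions, we instead send agents in convoys that leave slow tasks behind.

**Lemma 5.** Let $X$ be a set of uncompleted tasks in a cell. Let disjoint intervals $J$ of the cell be given positive integers $g_J$ with sum at most $\kappa$. Within $8T$ timesteps we can reach a state in which no task is running and, for each $J$, either all of $X\cap J$ is completed, or the completed tasks of $X\cap J$ satisfy
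$$\sum_x\min\{w(x),1/g_J\}\ge1.\tag{3}$$

*Proof.* Write $g=g_J$. Within $3T$ timesteps, place agents on the first $\min\{g,|J|\}$ vertices of each $J$. They advance to the right together, and an agent about to leave $J$ is deleted.

Whenever the rear agent is on an unstarted task $x\in X$, it starts $x$. The convoy waits until $x$ ends or $\lceil T/g\rceil$ timesteps have passed. If $x$ is still running, its agent drops out and the next agent becomes the rear. Either way, $\min\{w(x),1/g\}$ is now known. The convoy stops once these values sum to at least 1.

The rear skips no vertex. The convoy becomes empty only when it has dealt with all of $J$, or when $g$ agents have dropped out, in which case (3) holds.

The convoy moves for at most $T$ timesteps. The sum in (3) never exceeds 2 and there are at most $T$ tasks, so it waits for at most $3T$ timesteps. The tasks left behind end within $T$ more. ∎

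We call one application of Lemma 5 a *round*. An interval is *unfinished* if it still contains an uncompleted task of $X$. By (3), weight at least 1 has just been completed in every unfinished interval. The proof uses only that cell lengths and durations are at most $T$. So we may increase $T$, rescaling the weights, while keeping the same cells.

### 4.2. Deterministic Scheduling on Paths

**Theorem 4.** On paths there is a deterministic $O(\log m/\log\log m)$-competitive algorithm, and a deterministic $(k/2+O(1))$-competitive algorithm.

*Proof.* For the first algorithm, suppose that $s$ tasks remain in a cell. Divide the cell into at most $\kappa$ intervals with at most $\lceil s/\kappa\rceil$ of these tasks each, and run a round with one agent per interval. Repeat until no task remains.

If $s\le\kappa$, the round completes the cell. Otherwise, if $j$ intervals are unfinished, at most $2js/\kappa$ tasks remain. The values $j_1,j_2,\dots$ of successive rounds sum to at most $\kappa$. If tasks remain after $r$ rounds, the AM–GM inequality gives
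$$1\le m\prod_{i=1}^r\frac{2j_i}{\kappa}\le m\Big(\frac2r\Big)^r.$$
Hence $r=O(\log m/\log\log m)$, and Lemma 2 applies.

The second algorithm updates its guesses as in Lemma 2, but never cuts an attempt short. It treats the cells as follows.

- If $\kappa\ge2$, two agents start on the outermost remaining tasks and work inwards. Each repeatedly claims the next unclaimed task on its side, and stops when there is none.
- If $\kappa=1$, one agent sweeps the cell, starting tasks as long as it has worked for fewer than $T$ timesteps.
- If $\kappa=0$, the cell is skipped.

An attempt with $T\ge\mathrm{OPT}$ completes everything. For any attempt, let $D$ be the longest duration seen by its end, and consider the last cell to finish in a class. If its budget is at most 1, the class takes $O(T+D)$ timesteps. Otherwise both of its agents are working in all but $O(T+D)$ timesteps of the class.

These terms sum to $O(\mathrm{OPT})$ over all attempts. The total duration is at most $k\cdot\mathrm{OPT}$, so at most $k\cdot\mathrm{OPT}/2$ timesteps have two or more robots working. ∎

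### 4.3. Randomised Scheduling on Paths

**The sampling algorithm.** We complete a growing random sample of the tasks. As in sample sort [14], each sample tells us where to divide the path for the next. Every cell must succeed, so the rate of growth is chosen to make failure very unlikely. It is fast while the sample is sparse, and slow afterwards.

Let $r$ be the least integer with $r\ge r_0$ and $r^{r^2}\ge24\mu$, where $r_0$ is a sufficiently large absolute constant. Then $r=O(\sqrt{\log\mu/\log\log\mu})$.

A *zone* is an interval of a cell, together with a positive integer budget $\kappa$ that is at least the weight of its tasks. Disjoint zones can share rounds if their budgets sum to at most that of the cell.

Let $A$ be a set of completed tasks, whose weights are therefore known. To *cut an interval $J$ into $n$ parts along $A$*, scan from the left and remove a task of $A$ whenever it would take the $A$-weight of the current part above $w(A\cap J)/n$. Each removal begins a new part. This leaves at most $n$ intervals, each of $A$-weight at most $w(A\cap J)/n$.

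For a positive integer $g$, put $y_g(x)=\min\{g\,w(x),1\}$. For sets $A\subseteq B$ of tasks in a zone, define
$$Z_g(A,B)=\max\{\,y_g(B\cap I): I\text{ is a possibly empty interval with }y_g(A\cap I)\le1\,\}.$$
This measures how much of $B$ can lie in an interval where $A$ shows little work.

**Lemma 6.** If $A$ is completed and $g\le\kappa$, then $B$ can be completed within
$$3+\frac{g\,w(B\setminus A)}{\kappa}+\frac{Z_g(A,B)}{g}$$
rounds.

*Proof.* In every round, $X$ is the uncompleted part of $B$. We proceed in three steps.

1. Cut the zone into $\kappa$ parts along $A$. Run rounds with one agent per part until at most $\kappa/g$ parts are unfinished.
2. Cut each unfinished part into $g$ parts along $A$. Again run rounds with one agent per part until at most $\kappa/g$ are unfinished.
3. Give $g$ agents to each unfinished part, and run rounds until all are finished.

In each of Steps 1 and 2, every round but the last completes weight more than $\kappa/g$. These steps therefore take at most $2+g\,w(B\setminus A)/\kappa$ rounds together.

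A part $I$ in Step 3 has $w(A\cap I)\le1/g$, and so $y_g(B\cap I)\le Z_g(A,B)$. By (3), each round that leaves $I$ unfinished completes tasks of total $y_g$-value at least $g$ in it. Step 3 thus takes at most $1+Z_g(A,B)/g$ rounds. ∎

**Lemma 7.** Give the tasks of $B$ values $y(x)\in(0,1]$ with sum $Y$. Let $A$ contain each of them independently with probability $p$. For $a\ge0$, $z\ge2$ and $0<\sigma<1$, the probability that some interval $I$ has both $y(A\cap I)\le a$ and $y(B\cap I)\ge z$ is at most
$$(Y+1)\,\sigma^{-a}\,(1-p+p\sigma)^{z-2}.$$

*Proof.* The case $z=2$ is trivial. Divide $B$ from left to right into at most $Y+1$ chunks, closing a chunk once its value reaches 1. Each chunk has value less than 2. From the start of each chunk, take the shortest run of consecutive tasks of $B$ with value at least $z-2$, if there is one. Every interval of value at least $z$ contains one of these runs.

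For a fixed run $R$, Markov's inequality and the concavity of $t\mapsto t^{y(x)}$ give
$$\Pr[y(A\cap R)\le a]\le\sigma^{-a}\prod_{x\in R}\big(1-p+p\sigma^{y(x)}\big)\le\sigma^{-a}(1-p+p\sigma)^{y(R)}.$$
A union bound over the runs completes the proof. ∎

**The opening step.** In a zone with $\kappa\ge r$, give the tasks independent uniform labels in $[0,1]$. Let $S(q)$ be the set of tasks with label at most $q$, and put $q_0=1/(\kappa r^2)$. We complete $S(q_0)$ with one convoy of $r$ agents, which takes at most $1+y_r(S(q_0))/r$ rounds.

The zone has total $y_r$-value at most $r\kappa$. Since $b^y-1\le(b-1)y$ for $b\ge1$ and $y\in[0,1]$,
$$\mathbb E\,r^{y_r(S(q_0))/4}\le\exp\big(q_0\,r^{1/4}\,r\kappa\big)\le e.$$
By Markov's inequality, the opening step takes at most $8r+1$ rounds, except with probability at most $e\,r^{-2r^2}$.

**Lemma 8.** A zone with $\kappa\le r^{40}$ can be completed within $21r$ rounds, except with probability at most $r^{-r^2}$.

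*Proof.* If $\kappa<r$, one agent needs at most $\kappa+1$ rounds. Otherwise perform the opening step. Put $S_i=S(q_0^{1-i/r})$, so that $S_r$ contains every task. For $i=1,\dots,r$, apply Lemma 6 to $S_{i-1}\subseteq S_i$ with $g=r$. Writing $z_i=Z_r(S_{i-1},S_i)$, these applications take at most $4r+\sum_iz_i/r$ rounds.

Given $S_i,\dots,S_r$, each task of $S_i$ lies in $S_{i-1}$ independently with probability
$$p=q_0^{1/r}\ge1-\frac{42\ln r}{r}.$$
Apply Lemma 7 with $y=y_r$, $a=1$ and $\sigma=1/r$. Here $Y\le r^{41}$ and $1-p+p\sigma\le r^{-1/2}$. Hence
$$\Pr[z_i\ge z\mid S_i,\dots,S_r]\le r^{44-z/2}$$
for $z\ge2$, and trivially also for $0\le z<2$. Consequently,
$$\mathbb E\big[r^{z_i/4}\mid S_i,\dots,S_r\big]\le\sum_{z=0}^\infty r^{(z+1)/4}\,r^{44-z/2}\le r^{45}.$$

The variables $z_{i+1},\dots,z_r$ are determined by $S_i,\dots,S_r$. Taking these conditional expectations in the order $i=1,\dots,r$ gives $\mathbb E\,r^{\sum_i z_i/4}\le r^{45r}$. Thus $\sum_iz_i\le8r^2$, except with probability at most $r^{45r-2r^2}$.

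Including the opening step, we use at most $20r+1$ rounds, except with probability at most $(e+r^{45r})\,r^{-2r^2}\le r^{-r^2}$. ∎

**Lemma 9.** In a cell with $\kappa>r^{40}$, within $O(r)$ rounds we can find at most $\kappa/r^{40}$ disjoint intervals that contain all uncompleted tasks and have weight at most $25r^{40}$ each. The probability of failure is at most $r^{-r^2}$.

*Proof.* Perform the opening step and set $q=q_0\ge\kappa^{-2}$. While $q<r^{-32}$, apply Lemma 6 with
$$A=S(q),\qquad B=S(q^{7/8}),\qquad g=\lceil q^{-1/4}\rceil\le2\sqrt\kappa,$$
and then replace $q$ by $q^{7/8}$. As $\kappa\le r^{r^2}$, there are $O(\log r)$ applications. Each takes at most six rounds, unless $w(B)\ge\kappa/g$ or $Z_g(A,B)\ge g+2$.

We have $\mathbb E\,w(B)\le q^{7/8}\kappa\le\kappa/(6g)$. By the Chernoff bound, the first event has probability at most $2^{-\kappa/g}\le2^{-r^{20}/2}$. For the second event, use Lemma 7 with $y=y_g$, $p=q^{1/8}$, $a=1$ and $\sigma=1/2$. Since $gp\ge r^4$, its probability is at most $2(g\kappa+1)e^{-r^4/2}$.

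When the loop ends, $q\ge r^{-32}$. By the Chernoff bound, $w(S(q))\le6q\kappa$ except with probability at most $2^{-r^8}$. Cut the cell into $\lfloor\kappa/r^{40}\rfloor$ parts along $S(q)$. Each part then has $S(q)$-weight at most $a=12qr^{40}$.

Apply Lemma 7 to all tasks of the cell, with $y=w$, $p=q$ and $\sigma=1/2$. The probability that some interval of $S(q)$-weight at most $a$ has weight at least $25r^{40}$ is at most
$$(\kappa+1)\,2^{12qr^{40}}\,e^{-q(25r^{40}-2)/2}\le(\kappa+1)\,e^{-r^8}.$$

Since $\kappa\le r^{r^2}$, each of these $O(\log r)$ failure probabilities is at most $e^{-r^3}$. Together with the opening step, they sum to at most $r^{-r^2}$. ∎

**Theorem 5.** On paths there is a randomised algorithm that is $O(\sqrt{\log\mu/\log\log\mu})$-competitive against an oblivious adversary, where $\mu=\min\{k,m\}$.

*Proof.* Apply Lemma 8 to each cell with $1\le\kappa\le r^{40}$. In a larger cell, first apply Lemma 9 and then replace $T$ by $25T$. The resulting intervals become zones of budget $r^{40}$, and their budgets sum to at most $\kappa$. Apply Lemma 8 to them in parallel, with fresh labels.

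There are at most $3\mu$ applications of each lemma. All succeed with probability at least $1-6\mu r^{-r^2}\ge3/4$, in which case the time taken is $O(rT)$. Lemma 2 completes the proof. ∎

### 4.4. Extension to General Graphs

On a general graph we replace intervals by subtrees. Cutting a forest into subtrees and matching them to robots by Hall's theorem follows Even et al. [15]. The additional point is that an unfinished subtree has revealed enough work to be matched to a robot of its own.

By exhaustive search, find a collision-free motion of $T$ timesteps that visits every task. One exists because $T\ge\mathrm{OPT}$, and the search needs no durations. The vertices and edges used by this motion form a graph of maximum degree at most $2T$, since at most one robot enters and one leaves a vertex in each timestep. Let $F$ consist of a spanning tree of each component of this graph, rooted at a starting vertex. We first complete the tasks on starting vertices, within $T$ timesteps.

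A *piece* is a subtree of $F$ with between 1 and $3T$ edges. Its vertex nearest the root is its *top*, and its other vertices are its *own* vertices. Each own vertex corresponds to the edge joining it to its parent. In particular, edge-disjoint pieces have disjoint sets of own vertices.

A family of edge-disjoint pieces is *reachable* if, in some collision-free motion of $T$ timesteps from the starting vertices, the pieces can be assigned distinct robots that each visit an own vertex of their piece.

We use the following standard fact to split pieces.

**Lemma 10.** A tree with $t\ge2$ marked edges is the union of two edge-disjoint subtrees, each with between $t/3$ and $2t/3$ marked edges.

*Proof.* Consider decompositions into subtrees $P,P'$ that share one vertex $v$, where $P$ has at least $t/3$ marked edges and $P'$ may be a single vertex. Choose one with $P$ smallest, and suppose that $P$ has more than $2t/3$ marked edges, hence at least two.

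If $v$ is a leaf of $P$, transfer its edge to $P'$. Otherwise split $P$ at $v$ into two nontrivial subtrees, and transfer one with at most half of the marked edges of $P$. In both cases $P$ shrinks and keeps at least half of its marked edges, a contradiction. ∎

The next proof uses the time-expanded view of interchangeable robots [9].

**Lemma 11.** A reachable family can be divided into two subfamilies such that, for each subfamily, agents can be brought within $T$ timesteps to an own vertex of every piece.

*Proof.* Let each assigned robot follow the motion until it reaches an own vertex of its piece, and stay there until time $T$. Discard the other robots. A vertex now holds at most two robots at a time, one that has stopped and one that has not. At times $0$ and $T$ it holds at most one.

Represent every step, including waiting, by an arc from $(v,t-1)$ to $(v',t)$. At a node with one incoming and one outgoing arc, pair these arcs. At a node with two of each, pair the two incoming arcs, and pair the two outgoing arcs.

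The pairs link the arcs into open and closed trails. Traverse each trail, colouring an arc red if it is traversed forwards in time and blue otherwise. At every intermediate node, each colour has either no arcs, or one incoming and one outgoing arc. So each colour forms node-disjoint paths from starting vertices at time $0$ to stopping vertices at time $T$. Every stopping vertex is reached in one of the colours, which gives the division. ∎

This division and its routes can also be found by a search that needs no durations.

**Lemma 12.** Take a reachable family, and divide the remaining tasks on the own vertices of each piece into at most two sets. Within $O(T)$ timesteps we can complete, in every set, either all tasks or tasks of total duration at least $T$, and return the robots to their starting vertices.

*Proof.* The top of a piece is an own vertex of at most one other piece, whose top is nearer the root. This relation forms a forest, so it can be 2-coloured. Combining this colouring with Lemma 11 gives four groups, which we treat in turn. Within a group, an own vertex of a piece belongs to no other piece.

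Bring an agent to an own vertex of each piece in the group. It then makes a closed tour of the piece that crosses each edge twice, using at most $6T$ moves. It completes each remaining task it meets on an own vertex, unless it has already spent at least $T$ timesteps on the set containing that task. This is at most $4T$ timesteps of work.

Agents can conflict only at a common top. In each timestep, admit one of the agents that want to enter it. That agent leaves in the next timestep, and the others wait on own vertices. A top is entered at most $2T$ times in total, by the degree bound, so no agent waits for more than $2T$ timesteps. The group is finished within $13T$ timesteps, after which we undo the moves of the robots. ∎

**Theorem 6.** With no restriction on computation time, there is a deterministic $O(\log m)$-competitive algorithm on general graphs.

*Proof.* Apply Lemma 10 repeatedly to the trees of $F$, with all edges marked, splitting only those with more than $3T$ edges. Every remaining task lies on an own vertex of one of the resulting pieces.

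This family is reachable by the motion that defined $F$, as we check for each tree separately. If a tree with an edge was not split, some robot visits one of its own vertices. If it was split, each of its pieces has at least $T+1$ own vertices, while a robot visits at most $T+1$ vertices. Hall's theorem then gives the assignment.

We now proceed in generations. In a piece with $t\ge2$ remaining tasks on own vertices, mark the corresponding edges. Split it by Lemma 10 into two children, which divides these tasks into two sets. A piece with at most one such task has a single set. Apply Lemma 12, which in particular completes every set of size one. The children that still have uncompleted tasks on own vertices form the next generation.

Each of these children has, on its own vertices, completed tasks of total duration at least $T$. In a fastest set of schedules for the original instance, each robot works for at most $T$ timesteps. So the own vertices of any $j$ of these children are visited by at least $j$ robots. By Hall's theorem, the next generation is reachable.

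The largest number of remaining tasks in a piece shrinks by a factor of at least $3/2$ per generation. There are therefore $O(\log m)$ generations, each taking $O(T)$ timesteps, and Lemma 2 applies. ∎

## 5. Conclusion

We have determined, up to constant factors, the cost of unknown durations for deterministic and randomised algorithms on paths. For deterministic algorithms on general graphs we have determined it as a function of the number of tasks.

Three questions remain open. The randomised ratio on general graphs lies between $\Omega(\sqrt{\log m/\log\log m})$ and $O(\log m)$. The deterministic ratio on trees lies between $\Omega(\log m/\log\log m)$ and $O(\log m)$. Finally, Theorem 2 relies on many groups of robots that are too far apart to help each other. We do not know whether a constant randomised ratio is possible on paths whose length is at most $\mathrm{OPT}$.
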